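\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}

\title{A Short Convergence Proof for the Fair Primal Dual Splitting Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many image inverse problems lead to the minimization of a sum of three convex functions. For this problem Qu and Han introduced fair versions of the Condat-V\~u, PDFP, AFBA, and PD3O methods, with exact or inexact dual steps, and showed that they converge with an $O(1/N)$ ergodic rate. We give a short, self-contained proof of these results under the same assumptions. A change of the dual variable puts all four methods in one prediction-correction form. One elementary inequality, used once for each variable, then shows that the same sum of two squares decreases for every method, up to the summable errors. Both the convergence and the rate follow from this decrease.
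\end{abstract}

\begin{IEEEkeywords}
Image inverse problem, Fair primal dual, Extragradient method, Ergodic convergence rate.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} an image inverse problem, an image $x$ has to be recovered from a noisy observation $b$ of $\Phi x$, where the linear map $\Phi$ models the imaging system. A stable estimate is usually obtained by adding regularizers to the fidelity term $\frac12\|\Phi x-b\|^2$. Typical choices are the total variation \cite{ROF92} together with a box constraint, or the total variation together with a nuclear norm \cite{SCW15}. Such models have the form
\begin{equation}\label{problem}
\min_x\ f(x)+h(x)+g(Kx),
\end{equation}
with $f,h,g$ convex, $f$ smooth, and $K$ linear.

Four primal dual methods are in common use for \eqref{problem}. Condat \cite{Condat13} and V\~u \cite{Vu13} added a gradient step to the Chambolle-Pock method \cite{CP11}. Their scheme was followed by the primal dual fixed point method (PDFP) \cite{CHZ16}, asymmetric forward-backward-adjoint splitting (AFBA) \cite{LP17}, and primal dual three-operator splitting (PD3O) \cite{Yan18}. Qu and Han \cite{QH24} split $f=f_1+f_2$ and moved $f_2$ into the dual subproblem. This gives a fair version (FPD) of each method, and an inexact fair version (IFPD). Their main result \cite[Theorems 3, 4, and 6]{QH24} is that in all these cases the iterates converge to a saddle point and the primal dual gap of the averaged iterates is $O(1/N)$.

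The proof in \cite{QH24} derives a key inequality four times and uses three different distance functions, whose positivity is the subject of a separate theorem. Since FPD consists of the four original methods applied to a reformulated problem, the analyses of those methods are also relevant. Short proofs of the rate are known for the Chambolle-Pock and Condat-V\~u methods \cite{CP16,LY23}, and Jiang and Vandenberghe \cite{JV22} analyzed Condat-V\~u and PD3O by two separate arguments. Shen \textit{et al.} \cite{SSW18} placed methods of this family in a variable metric proximal extragradient framework. Salim \textit{et al.} \cite{SCMR22} wrote Condat-V\~u, PD3O, and PDDY (a form of AFBA) as Davis-Yin splitting in two product-space metrics, so that convergence follows from the theorem of \cite{DY17}. The closest recent work is by Dai and Yan \cite{DY26}. They obtained rates for Condat-V\~u, PD3O, and AFBA, with larger stepsizes and arbitrary test points, by verifying a gap inequality and a Lyapunov inequality for each method in its own metric. Their theorem does not include the three-function PDFP or inexact steps.

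In this paper, we prove the main result of \cite{QH24} by a single computation. We show that, after a change of the dual variable, each method takes a proximal step in each variable using a prediction of the other variable, and then corrects for the prediction error. The estimate for such a step is classical. It underlies the methods of Korpelevich \cite{Kor76}, Tseng \cite{Tse00}, and Nemirovski \cite{Nem04}, and its use with general predictions for two players appears in the work of Rakhlin and Sridharan \cite{RS13}. The resulting diagonal energy is also known for PDFP \cite{CHZ16} and AFBA \cite{QH24,DY26}. Our contribution is the substitution in Lemma \ref{Lem:form}, which brings Condat-V\~u and PD3O under the same estimate and the same energy. It extends the known fact that, without a smooth term, AFBA is the Chambolle-Pock method with the order of the updates reversed \cite[Section 3]{JV22}. The proof needs no block matrices, no cocoercivity, and no convergence theorem for another algorithm.

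Section \ref{Prel} fixes the notation and proves two elementary lemmas. Section \ref{Algo} recalls the algorithms, derives their common form, and states the theorems, which are proved in the appendices. Section \ref{Conc} concludes.

\section{Preliminaries}\label{Prel}
We work in $\mathbb{R}^n$ with the Euclidean inner product and norm. For a proper closed convex function $\varphi$, we write $\partial\varphi$ for its subdifferential and $\varphi^*$ for its conjugate. We use the following textbook facts \cite{BC11}. The relation $y\in\partial\varphi(z)$ is equivalent to $z\in\partial\varphi^*(y)$. For $\gamma>0$, the proximal operator $\Prox_{\gamma\varphi}$ is continuous, and
\begin{equation}\label{prox}
p=\Prox_{\gamma\varphi}(w)\iff w-p\in\gamma\,\partial\varphi(p).
\end{equation}
If $\varphi$ is $L$-smooth, that is, $\nabla\varphi$ is $L$-Lipschitz, then integration along a segment gives
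\begin{equation}\label{descent}
\varphi(p)\le\varphi(x)+\langle\nabla\varphi(x),p-x\rangle+\frac L2\|p-x\|^2.
\end{equation}

The first lemma is the classical estimate mentioned in the introduction. A proximal step is taken with a prediction $s$ of a vector $t$, and is then corrected in the manner of either \cite{Tse00} or \cite{Kor76}.

\begin{lemma}\label{Lem:step}
Let $\varphi$ be proper, closed, and convex with $\varphi(0)=0$, and let $\gamma>0$ and $w,s,t\in\mathbb{R}^n$. Put $p=\Prox_{\gamma\varphi}(w-\gamma s)$, and let $w^+$ be either $p-\gamma(t-s)$ or $\Prox_{\gamma\varphi}(w-\gamma t)$. Then
\begin{equation*}
\varphi(p)+\langle t,p\rangle\le\frac{\|w\|^2-\|w^+\|^2-\|p-w\|^2}{2\gamma}+\frac\gamma2\|t-s\|^2.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
By scaling $\varphi,s,t$, we may take $\gamma=1$. Put $r=p-(t-s)$ and $\xi=w-s-p\in\partial\varphi(p)$, so that $w-t=r+\xi$. We claim that
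\begin{equation}\label{claim}
\varphi(p)\le\langle\xi,p\rangle+\tfrac12\|r\|^2-\tfrac12\|w^+\|^2.
\end{equation}
If $w^+=r$, this is the subgradient inequality between $p$ and $0$. Otherwise $r+\xi-w^+\in\partial\varphi(w^+)$, and two subgradient inequalities give
\begin{equation*}
\varphi(p)\le\varphi(w^+)+\langle\xi,p-w^+\rangle\le\langle\xi,p\rangle+\langle r-w^+,w^+\rangle.
\end{equation*}
This implies \eqref{claim}, since $2\langle r,w^+\rangle\le\|r\|^2+\|w^+\|^2$. Now add $\langle t,p\rangle$ to \eqref{claim} and use
\begin{equation*}
2\langle\xi+t,p\rangle=2\langle w-r,p\rangle=\|w\|^2-\|r\|^2-\|p-w\|^2+\|p-r\|^2,
\end{equation*}
where $p-r=t-s$.
\end{IEEEproof}

The second lemma is the usual estimate for a gradient step, arranged in the form we need.

\begin{lemma}\label{Lem:grad}
Let $\varphi\ge0$ be convex and $L$-smooth with $\varphi(0)=0$, and let $\sigma>0$. Put
\begin{equation*}
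Tx=x-\sigma\nabla\varphi(x),\qquad R(x,p)=\frac{\|x\|^2-\|Tx\|^2+\|p-Tx\|^2}{2\sigma}.
\end{equation*}
Then, for all $x$ and $p$,
\begin{equation}\label{R1}
R(x,p)\ge\varphi(p)+\frac{1-\sigma L}{2\sigma}\|p-x\|^2.
\end{equation}
If $\sigma L\le1$, then also
\begin{equation}\label{R2}
\|Tx\|\le\|x\|,\quad\text{and hence}\quad R(x,p)\ge\frac1{2\sigma}\|p-Tx\|^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Expanding the squares gives $R(x,p)=\langle\nabla\varphi(x),p\rangle+\frac1{2\sigma}\|p-x\|^2$. So \eqref{R1} follows from \eqref{descent} and the convexity bound $\varphi(x)\le\langle\nabla\varphi(x),x\rangle$. Taking $p=Tx$ in \eqref{R1} gives \eqref{R2}.
\end{IEEEproof}

We now recall the saddle point problem of \cite{QH24}. Let $f=f_1+f_2$, where $f_1$ is convex and $L$-smooth. Let $h$ and $g\circ K+f_2$ be proper, closed, and convex, and put $G=(g\circ K+f_2)^*$. The problem is
\begin{equation}\label{saddle}
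\min_x\max_y\ \mathcal{L}(x,y):=f_1(x)+h(x)+\langle x,y\rangle-G(y).
\end{equation}
Its saddle points are the pairs $\mathbf{v}^*=(x^*,y^*)$ with
\begin{equation}\label{KKT}
-\nabla f_1(x^*)-y^*\in\partial h(x^*),\qquad x^*\in\partial G(y^*).
\end{equation}
We assume that one exists, as is implicit in \cite{QH24}. The primal dual gap at $\mathbf{v}=(x,y)$ is
\begin{equation*}
\Gap_{\mathbf{v}^*}(\mathbf{v})=\mathcal{L}(x,y^*)-\mathcal{L}(x^*,y).
\end{equation*}
In \cite{QH24} the same quantity is written $\Psi(\mathbf{v})-\Psi(\mathbf{v}^*)-\langle\mathbf{v}^*-\mathbf{v},F(\mathbf{v}^*)\rangle$, with $\Psi(\mathbf{v})=f_1(x)+h(x)+G(y)$ and $F(\mathbf{v})=(y,-x)$.

\section{Algorithm and Convergence Properties}\label{Algo}
We first recall the algorithms, treating the exact and inexact versions together. We then put them in a common form and state the key inequality and the main theorem.

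\subsection{The Fair Primal Dual splitting method and its inexact version}

Algorithm \ref{Alg} is IFPD. The exact method FPD is the case in which every $\epsilon_k$ is zero.

\begin{algorithm}[H]
\caption{The fair primal dual framework of \cite{QH24}}\label{Alg}
\begin{algorithmic}
\STATE Choose $x^0,y^0$, stepsizes $\sigma,\tau>0$, and tolerances $\epsilon_k\ge0$ with $\sum_{k\ge1}\epsilon_k<\infty$.
\STATE \textbf{for} $k\ge0$, with $\bar x^{k+1}$ and $x^{k+1}$ given by Table \ref{Tab:iter}:
\begin{subequations}
\begin{align}
\hat x^{k+1}&=\Prox_{\sigma h}\big(x^k-\sigma(y^k+\nabla f_1(x^k))\big),\label{algx}\\
y^{k+1}&=\Prox_{\tau G}\big(y^k+\tau\bar x^{k+1}+d^{k+1}\big),\label{algy}\\
\|d^{k+1}\|&\le\epsilon_{k+1}/\max\{1,\|y^{k+1}\|\}.\label{algd}
\end{align}
\end{subequations}
\STATE \textbf{end for}
\end{algorithmic}
\end{algorithm}

\begin{table}[h]
\caption{The four fair methods}\label{Tab:iter}
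\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & $\bar x^{k+1}$ & $x^{k+1}$\\ \hline
\textbf{Condat-V\~u} & $2\hat x^{k+1}-x^k$ & $\hat x^{k+1}$\\
\textbf{PDFP} & $\hat x^{k+1}$ & $\Prox_{\sigma h}\big(x^k-\sigma(y^{k+1}+\nabla f_1(x^k))\big)$\\
\textbf{AFBA} & $\hat x^{k+1}$ & $\hat x^{k+1}-\sigma(y^{k+1}-y^k)$\\
\textbf{PD3O} & $2\hat x^{k+1}-x^k+\sigma\big(\nabla f_1(x^k)-\nabla f_1(\hat x^{k+1})\big)$ & $\hat x^{k+1}$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
In \cite{QH24}, the inexact step is described through $\bar z=y^k/\tau+\bar x^{k+1}$ and a point $z$ with
\begin{equation*}
d^{k+1}\in\partial(g\circ K+f_2)(z)+\tau(z-\bar z),\qquad y^{k+1}=\tau(\bar z-z)+d^{k+1}.
\end{equation*}
As observed there, this implies \eqref{algy}. Indeed, $y^{k+1}\in\partial(g\circ K+f_2)(z)$, so $\tau\bar z+d^{k+1}-y^{k+1}=\tau z\in\tau\partial G(y^{k+1})$.
\end{remark}

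The stepsize conditions of \cite[Table II]{QH24} are $\sigma\tau<1-\sigma L$ for Condat-V\~u, and $\sigma\tau<1$, $\sigma L<1$ for the other methods. Equivalently,
\begin{equation}\label{steps}
\sigma L<1\quad\text{and}\quad\theta<1,\qquad\text{where }\ \theta:=
\begin{cases}
\sigma\tau/(1-\sigma L)&\text{for Condat-V\~u},\\
\sigma\tau&\text{for PDFP, AFBA, and PD3O}.
\end{cases}
\end{equation}
The criterion \eqref{algd} will be used only through two consequences: $d^k\to0$, and, for each saddle point,
\begin{equation}\label{Delta}
\frac1\tau\sum_{k\ge1}|\langle d^k,y^k-y^*\rangle|\le\Delta:=\frac{1+\|y^*\|}{\tau}\sum_{k\ge1}\epsilon_k<\infty.
\end{equation}

\subsection{A common form of the four methods}\label{Sec:form}

Fix a saddle point $\mathbf{v}^*$. We \emph{center} the problem at $\mathbf{v}^*$ as follows. Subtract $x^*$ from $x^k,\hat x^k,\bar x^k$ and $y^*$ from $y^k$, and replace $f_1$, $h$, and $G$ by
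\begin{align*}
x&\mapsto f_1(x^*+x)-f_1(x^*)-\langle\nabla f_1(x^*),x\rangle,\\
x&\mapsto h(x^*+x)-h(x^*)+\langle\nabla f_1(x^*)+y^*,x\rangle,\\
y&\mapsto G(y^*+y)-G(y^*)-\langle x^*,y\rangle,
\end{align*}
keeping the same names. This shifts $\nabla f_1$, $\partial h$, and $\partial G$ by $-\nabla f_1(x^*)$, $\nabla f_1(x^*)+y^*$, and $-x^*$, respectively. By \eqref{prox}, the shifts cancel in \eqref{algx}, \eqref{algy}, and Table \ref{Tab:iter}, so these formulas are unchanged. Likewise, the solutions of \eqref{KKT} are simply translated by $-\mathbf{v}^*$. The three new functions vanish at $0$, and they are nonnegative by convexity and \eqref{KKT}. Their sum is the gap (compare \cite[Lemma 2.1]{SCMR22}):
\begin{equation}\label{gap}
\Gap(x,y)=f_1(x)+h(x)+G(y).
\end{equation}

Let $T$ and $R$ be as in Lemma \ref{Lem:grad} for the centered $f_1$. Put $p^k=\hat x^{k+1}$ and $d^0=0$, and define $a^k,q^k,e^k$, and $\eta^0$ by
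\begin{equation*}
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|cccc}
 & a^k & q^k & e^k & \eta^0\\ \hline
\text{PDFP, AFBA} & p^k & y^{k+1} & d^{k+1} & y^0\\
\text{Condat-V\~u} & x^k & y^k & d^k & y^0-\tau a^0\\
\text{PD3O} & Tx^k & y^k & d^k & y^0-\tau a^0
\end{array}
\end{equation*}
The new dual variable is
\begin{equation}\label{eta}
\eta^{k+1}=q^k+\tau(p^k-a^k).
\end{equation}
In the last two rows $q^0=y^0$ is not the output of a dual step, so for those two methods we put $G_0=0$. In every other case we put $G_k=G$.

\begin{lemma}\label{Lem:form}
For each of the four methods and all $k\ge0$, we have $y^k\in\{\eta^k,q^k\}$ and
\begin{subequations}
\begin{align}
p^k&=\Prox_{\sigma h}(Tx^k-\sigma y^k),\label{formp}\\
q^k&=\Prox_{\tau G_k}(\eta^k+\tau a^k+e^k),\label{formq}\\
x^{k+1}&=p^k-\sigma(q^k-y^k)\quad\text{or}\quad x^{k+1}=\Prox_{\sigma h}(Tx^k-\sigma q^k).\label{formx}
\end{align}
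\end{subequations}
\end{lemma}
\begin{IEEEproof}
Equation \eqref{formp} is \eqref{algx}. For PDFP and AFBA we have $\eta^k=y^k$, and the other two equations restate the algorithm. For Condat-V\~u and PD3O we have $q^k=y^k$ and $x^{k+1}=p^k$, which gives \eqref{formx}. For both methods Table \ref{Tab:iter} reads $\bar x^{k+1}=p^k-a^k+a^{k+1}$, so
\begin{equation*}
y^k+\tau\bar x^{k+1}=\eta^{k+1}+\tau a^{k+1}.
\end{equation*}
Thus \eqref{algy} is \eqref{formq} at index $k+1$. At index $0$, \eqref{formq} is the definition of $\eta^0$.
\end{IEEEproof}

In words, $(a^k,y^k)$ is a prediction of $(p^k,q^k)$, and \eqref{eta} and \eqref{formx} are the corrections that appear in Lemma \ref{Lem:step}.

\subsection{Convergence and convergence rate}

For all four methods we use the same energy and the same residual,
\begin{equation*}
E_k=\frac{\|x^k\|^2}{2\sigma}+\frac{\|\eta^k\|^2}{2\tau},\qquad
D_k=R(x^k,p^k)+\frac{\|q^k-\eta^k\|^2}{2\tau}.
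\end{equation*}
The key inequality is the following.

\begin{theorem}\label{Thm:key}
Suppose that \eqref{steps} holds and that the problem is centered at a saddle point. Then, for all $k\ge0$,
\begin{equation}\label{key}
E_{k+1}+h(p^k)+G_k(q^k)+(1-\theta)D_k\le E_k+\frac1\tau\langle e^k,q^k\rangle.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App:key}.
\end{IEEEproof}

We state the main theorem in the original coordinates. As in \cite{QH24}, let $\mathbf{v}^k=(x^k,y^k)$, $\mathbf{u}^k=(\hat x^k,y^k)$, and $\hat{\mathbf{u}}^N=\frac1N\sum_{k=1}^N\mathbf{u}^k$.

\begin{theorem}\label{Thm:main}
Let the iterates be generated by any of the four methods in Algorithm \ref{Alg}, with stepsizes satisfying \eqref{steps}.
\begin{enumerate}
\item[(i)] (Convergence.) The sequence $\{\mathbf{v}^k\}$ converges to a saddle point of \eqref{saddle}.
\item[(ii)] (Convergence rate.) For every saddle point $\mathbf{v}^*$ and every $N\ge1$, with $\Delta$ as in \eqref{Delta},
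\begin{equation}\label{rate}
\Gap_{\mathbf{v}^*}(\hat{\mathbf{u}}^N)\le\frac{c\,\|\mathbf{v}^0-\mathbf{v}^*\|^2+\Delta}{(1-\theta)N},\qquad c=\frac{3}{2\min\{\sigma,\tau\}}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App:main}.
\end{IEEEproof}

For IFPD, this is \cite[Theorem 6]{QH24} with an explicit constant. For FPD we have $\Delta=0$, and we obtain \cite[Theorems 3 and 4]{QH24} with $c_0=c/(1-\theta)$. Theorems 1, 2, and 5 of \cite{QH24} are intermediate steps of the proof given there, and Theorem \ref{Thm:key} takes their place. Two remarks after the proof show that the factor $1/(1-\theta)$ can be removed and that the stepsize range can be enlarged.

\section{Conclusion}\label{Conc}
In the variable \eqref{eta}, the four fair primal dual methods differ only in their predictions and, for PDFP, in the type of correction. The stepsize conditions ensure that the prediction errors cost at most a fraction $\theta<1$ of the decrease produced by the gradient and proximal steps. This one estimate gives the convergence and the $O(1/N)$ rate of every method, with exact or inexact dual steps.

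\appendices
\section{Proof of Theorem \ref{Thm:key}}\label{App:key}
\begin{IEEEproof}
We drop the superscript $k$ and write $+$ for $k+1$. By Lemma \ref{Lem:form} and \eqref{eta}, we may apply Lemma \ref{Lem:step} with $(\varphi,\gamma,w,s,t)$ equal to $(h,\sigma,Tx,y,q)$ and to $(G_k,\tau,\eta,-a-e/\tau,-p-e/\tau)$. This gives
\begin{align*}
h(p)+\langle q,p\rangle&\le\frac{\|x\|^2-\|x^+\|^2}{2\sigma}-R(x,p)+\frac\sigma2\|q-y\|^2,\\
G_k(q)-\langle p,q\rangle-\frac1\tau\langle e,q\rangle&\le\frac{\|\eta\|^2-\|\eta^+\|^2}{2\tau}-\frac{\|q-\eta\|^2}{2\tau}+\frac\tau2\|p-a\|^2.
\end{align*}
The coupling terms cancel in the sum, which is
\begin{equation}\label{sum}
E_{k+1}+h(p)+G_k(q)+D_k\le E_k+\frac1\tau\langle e,q\rangle+\frac\tau2\|p-a\|^2+\frac\sigma2\|q-y\|^2.
\end{equation}
The two prediction errors satisfy
\begin{equation}\label{pred}
\frac\tau2\|p-a\|^2\le\theta R(x,p),\qquad\frac\sigma2\|q-y\|^2\le\theta\,\frac{\|q-\eta\|^2}{2\tau}.
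\end{equation}
The first bound follows from \eqref{R1} if $a=x$, and from \eqref{R2} if $a=Tx$ or $a=p$. The second holds because $y\in\{\eta,q\}$ and $\sigma\tau\le\theta$. So the last two terms of \eqref{sum} add up to at most $\theta D_k$, which proves \eqref{key}.
\end{IEEEproof}

\section{Proof of Theorem \ref{Thm:main}}\label{App:main}
\begin{IEEEproof}
Center the problem at an arbitrary saddle point $\mathbf{v}^*$ and put $\delta_k=|\langle e^k,q^k\rangle|/\tau$. Then $\sum_k\delta_k\le\Delta$ by \eqref{Delta}. Every term on the left of \eqref{key} is nonnegative. Hence $E_k+\sum_{j\ge k}\delta_j$ is nonincreasing, $E_k$ converges, and
\begin{equation}\label{total}
\sum_{k\ge0}\big(h(p^k)+G_k(q^k)+(1-\theta)D_k\big)\le E_0+\Delta.
\end{equation}

(i) By \eqref{total}, $D_k\to0$. By the definition of $D_k$, \eqref{R1}, and \eqref{pred},
\begin{equation}\label{diff}
q^k-\eta^k\to0,\qquad p^k-x^k\to0,\qquad p^k-a^k\to0,\qquad q^k-y^k\to0.
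\end{equation}
In particular $\eta^k-y^k\to0$, so $\|x^k\|^2/(2\sigma)+\|y^k\|^2/(2\tau)$ has the same limit as $E_k$. In the original coordinates, we have shown that
\begin{equation}\label{fejer}
\frac{\|x^k-x^*\|^2}{2\sigma}+\frac{\|y^k-y^*\|^2}{2\tau}\quad\text{converges for every saddle point }(x^*,y^*).
\end{equation}
We finish by the standard Fej\'er argument. By \eqref{fejer}, $\{\mathbf{v}^k\}$ is bounded, so it has a cluster point. Write this point as $(x,y)$ in the centered coordinates, and pass to the limit in \eqref{formp} and \eqref{formq} along a subsequence converging to it. By \eqref{diff} and $e^k\to0$, we get
\begin{equation*}
x=\Prox_{\sigma h}(Tx-\sigma y),\qquad y=\Prox_{\tau G}(y+\tau x).
\end{equation*}
By \eqref{prox}, these are the conditions \eqref{KKT}, so the cluster point is a saddle point. For this saddle point the limit in \eqref{fejer} is zero, and therefore the whole sequence converges to it.

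(ii) We have $p^k=\hat x^{k+1}$ and $\sum_{k\ge0}G_k(q^k)=\sum_{k\ge1}G(y^k)$, and \eqref{R1} gives $D_k\ge f_1(p^k)$. Since the gap \eqref{gap} is convex and nonnegative, \eqref{total} yields
\begin{equation*}
N\Gap(\hat{\mathbf{u}}^N)\le\sum_{k\ge1}\Gap(\mathbf{u}^k)\le\frac{E_0+\Delta}{1-\theta}.
\end{equation*}
Finally, $\|\eta^0\|\le\|y^0\|+\tau\|x^0\|$ by \eqref{R2}, and $\tau<1/\sigma$. Hence $E_0\le\frac3{2\sigma}\|x^0\|^2+\frac1\tau\|y^0\|^2$, which is at most $c\,\|\mathbf{v}^0-\mathbf{v}^*\|^2$ in the original coordinates. This proves \eqref{rate}.
\end{IEEEproof}

The next two remarks are not needed for Theorem \ref{Thm:main}. Both use the centered coordinates, with $\zeta=\nabla f_1(x)$.

\begin{remark}
The bound \eqref{rate} also holds without the factor $1/(1-\theta)$. Convexity and \eqref{descent} at the origin give $f_1(x)+\langle\zeta,\sigma\zeta-x\rangle\le f_1(\sigma\zeta)\le\frac\sigma2\|\zeta\|^2$, that is, $2\sigma f_1(x)\le\|x\|^2-\|Tx\|^2$. So for PD3O the quantity $R(x^k,p^k)-\frac\tau2\|p^k-a^k\|^2$ is at least $f_1(x^k)$, where $x^k=\hat x^k$ for $k\ge1$. For the other methods it is at least $f_1(\hat x^{k+1})$, by \eqref{R1} and \eqref{steps}. Summing \eqref{sum} with these bounds and the second bound in \eqref{pred} gives $\sum_{k\ge1}\Gap(\mathbf{u}^k)\le E_0+\Delta$.
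\end{remark}

\begin{remark}
The proof extends to $0<\sigma L<2$, with $\sigma\tau<1-\sigma L/2$ for Condat-V\~u and $\sigma\tau<1$ for the other methods. Rates in this range were obtained in \cite{DY26} for the exact Condat-V\~u, AFBA, and PD3O methods. Here we use cocoercivity \cite[Theorem 2.1.5]{Nes18}: a convex $L$-smooth $f_1$ with $\nabla f_1(0)=0$ satisfies $\langle\zeta,x\rangle\ge\|\zeta\|^2/L$. This gives \eqref{R2} and
\begin{equation*}
R(x,p)\ge\frac{\|\zeta\|^2}{L}+\langle\zeta,p-x\rangle+\frac{\|p-x\|^2}{2\sigma}\ge\frac{1-\sigma L/2}{2\sigma}\|p-x\|^2.
\end{equation*}
Combined with \eqref{R1}, the last bound gives $f_1(p)\le\kappa R(x,p)$ for $\kappa=\max\{1,\sigma L/(2-\sigma L)\}$. Use these two bounds in place of \eqref{R1} in both appendices, and take $\theta=\sigma\tau/(1-\sigma L/2)$ for Condat-V\~u. Theorem \ref{Thm:main} then follows with the right side of \eqref{rate} multiplied by $\kappa$.
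\end{remark}

\end{document}
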